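# Incentive-Compatible Kidney Chains That Compete with the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kidney-exchange model of Blum and Gölz, a mechanism chooses a chain of transplants starting at an altruistic donor, and each of $k$ hospitals may hide patient–donor pairs. Their mechanism needs random edges, and it competes only with chains that stay inside hospitals for long stretches. We show that a randomized mechanism can compete with the longest chain itself. For every $k$, we give a mechanism that is exactly incentive compatible in expectation and whose expected welfare, on every graph, is at least a $1/C_k$ fraction of the optimum. The constant $C_k$ does not depend on the number $n$ of pairs. The mechanism rests on a new monotone selection theorem for convex sets. Our constant is $\exp(k^{O(k)})$, and no constant below $k!$ is possible. If hiding may raise utility by a factor $1+\epsilon$, for fixed $\epsilon\in(0,1]$, the best approximation ratio is $k^{\Theta(k)}$.

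If hospitals can also divert the chain, random edges become necessary. For fixed $k$ and edge probability $\omega(1/n^2)$, we obtain an $\Omega(\epsilon)$ fraction of the optimum while, with high probability, limiting gains from manipulation to a factor $1+\epsilon$ plus $o(n)$. The dependence on $\epsilon$ is optimal when the edge probability is $o(1/n)$. Our mechanisms are not computationally efficient.

## 1 Introduction

A single altruistic kidney donor can enable many transplants. The altruist gives to a patient, that patient's incompatible donor gives to another patient, and so on. Long chains of this kind pass through several hospitals, and the exchange sees only the pairs that hospitals register. A hospital may therefore withhold pairs to steer the chain toward its own patients. Ashlagi and Roth [2] identified chains and hospital incentives as two central challenges for kidney exchange.

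Blum and Gölz [5] gave positive results that address both. They first show that deterministic mechanisms cannot be nearly truthful and nearly optimal, even if $o(n)$ random edges are added to a worst-case graph. They then use these edges to stitch together long paths that lie inside different hospitals. Their mechanism nearly matches the best chain whose visits to each hospital are long on average, where "long" means more than $p^{-1/2}$ nodes for edge probability $p$.

This benchmark misses a basic reason for pooling patients: a pair's next match is often in another hospital. If the optimal chain changes hospitals every few steps, the benchmark may be zero while the optimum is linear in $n$. That leaves the original question open. Can an incentive-compatible mechanism guarantee any constant fraction of the true optimum?

We show that it can, for every fixed number of hospitals, if it may use a lottery. We also determine what the random edges are needed for. Hiding pairs can be deterred without them, but diverting the chain cannot.

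### 1.1 Our Techniques and Results

Let $K\subseteq\mathbb R_+^k$ be the set of expected utility vectors that lotteries over chains can achieve. Hiding nodes shrinks $K$. It therefore suffices to select a point of $K$ that is large and whose coordinates never increase when $K$ shrinks.

If utility could be discarded freely, we could give each hospital a $1/k$ fraction of its best utility. However, a chain that alternates between hospitals cannot drop one hospital's patients and keep the rest. Thus, $K$ may be thin in arbitrary directions, and its coordinates may shrink through arbitrarily many scales.

Our construction is an induction on the dimension. The troublesome points are those with a negligible coordinate. We make this coordinate exactly zero by subtracting a small multiple of another point. The subtraction creates negative coordinates and leaves $K$, so we prove a stronger statement that allows signed sets and keeps the selected point deep inside them. This gives our main result.

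**Theorem 4.** *For every number $k$ of hospitals, there is a randomized mechanism that is exactly incentive compatible in expectation on every graph, for all reports of the other hospitals. Under truthful reports, each hospital expects at least a $1/C_k$ fraction of its utility from its favorite chain, where $C_k\le\exp(k^{O(k)})$. In particular, the expected welfare is at least $\mathit{Opt}/C_k$.*

The table lists our bounds for $k\ge2$ and $\epsilon\in(0,1]$. In its first three rows, the limits hold even with $o(n)$ random edges.

| Allowed gain from manipulation | Graphs | Fraction of $\mathit{Opt}$ achieved | Limit |
|---|---|---|---|
| Hiding: none | all | $1/C_k$ | $1/k!$ |
| Hiding: factor $1+\epsilon$ | all | $(\epsilon/k)^{O(k)}$ | $(1+\epsilon)^{k-1}/k!$ |
| Hiding and diverting: factor $1+\epsilon$, plus $o(n)$ | $p\in\omega(1/n^2)$, with high probability | $\epsilon/(5C_k)$ or $(\epsilon/k)^{O(k)}$ | $\epsilon(1+\epsilon)^k/(k-1)!$ |
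| The same, with $\epsilon\le1/4$ | $p=0$ | none | $o(1)$ |

We can also add individual rationality in expectation on every graph, if we compete with the best individually rational lottery (Corollary 10).

Section 2 gives the model and Section 3 the lower bounds. Section 4 presents a simple, approximately truthful mechanism. Section 5 proves the main theorem, and Section 6 handles diversions.

### 1.2 Related Work

The closest work is that of Blum and Gölz [5]. We take from them the model, matching-time incentive compatibility, stitching, and the use of repeated blocks in lower bounds. Their mechanism is deterministic and gets a $1-o(1)$ fraction of a restricted benchmark. Ours are randomized and get a constant fraction of the unrestricted one.

For pairwise exchanges, Ashlagi et al. [1] give a truthful 2-approximation, in a model where hospitals may also match leftover pairs internally. Blum et al. [4] obtain approximate individual rationality for short cycles when ownership is random. Emek and Shpiro [10] treat bounded cycles when each agent owns one item. Colley et al. [8] let countries misreport logistical limits, and their ratio grows with the length and number of cycles. None of these works gives a constant ratio for unbounded chains.

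Agents who hide items have also been studied under packing constraints [7, 9]. Cembrano et al. [7] turn approximate truthfulness into exact truthfulness by discarding each agent's items with a suitable probability. This requires a downward-closed feasible set, which chains do not have.

Monotonicity under inclusion is a classical axiom in bargaining. Kalai's proportional solutions [11] satisfy it under free disposal. Selections that move little along nested sets are the subject of convex body chasing [3, 6]. Our Lemma 7 is of this type, and it recurses on hyperplanes as Bansal et al. [3] do. Such bounds control movement relative to the initial diameter. We need to control every coordinate relative to its own current scale, and we know of no earlier result that does so.

## 2 Model

We follow [5]. The $n$ nodes of a directed base graph are partitioned into sets $V_1,\dots,V_k$, one per hospital. Each possible edge between different hospitals is added independently with probability $p$, giving the graph $G$. One node $\alpha$ is the altruist, and hospital $a$ owns it. An edge or path within one hospital is *internal*, and a *segment* of a path is a maximal internal subpath.

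Each hospital reports a subset of its nodes, and $\alpha$ is always reported. The mechanism knows $k$, sees the induced subgraph and node ownership, and returns a random simple path starting at $\alpha$. The *utility* $u_i$ of hospital $i$ is its number of nodes on this path. We do not count the altruist, so the *trivial path* $\alpha$ has utility vector $0$. *Welfare* is total utility, and $\mathit{Opt}$ is the maximum welfare in $G$.

We use the following properties.

- **$(\epsilon,\Delta)$-incentive compatibility (IC).** If hospital $i$ expects utility $U$ when all report truthfully, then by hiding nodes it expects at most $(1+\epsilon)U+\Delta$. *Exact* IC means $\epsilon=\Delta=0$.
- **$(\epsilon,\Delta)$-matching-time IC.** The same bound holds if $i$ may also *divert* the path. That is, after seeing the realized path, it may cut the path at one of its own nodes and continue along an internal path, possibly through hidden nodes.
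- **Individual rationality.** Hospital $a$ expects at least its utility from the best internal path starting at $\alpha$.

Expectations are over the mechanism's coins unless stated otherwise. Inequalities between vectors are coordinatewise.

## 3 Lower Bounds

### 3.1 The Number of Hospitals

**Theorem 1.** *Fix $k\ge2$, $\epsilon\ge0$, $\gamma>0$, and probabilities $p_N\in o(1/N)$. There are collections of instances, each instance having $\Theta(N)$ nodes and edge probability $p_N$, with the following property for large $N$. All expectations include the random edges.*

*(a) Any mechanism that is $(\epsilon,o(N))$-IC on the collection obtains, on one of its instances, at most a $(1+\epsilon)^{k-1}/k!+\gamma$ fraction of the expected optimum.*

*(b) For $(\epsilon,o(N))$-matching-time IC, the fraction is at most $\epsilon(1+\epsilon)^k/(k-1)!+\gamma$.*

*Proof.* Let $J$ be the set of all hospitals for (a), and of all hospitals except $a$ for (b). Put $\kappa=|J|$, and let $B$ be a large constant.

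The base graph has $N+1$ junction nodes owned by $a$, the first being $\alpha$. Consecutive junctions are joined by parallel paths, called *branches*. A junction with its outgoing branches is a *block*. In each block, every ordering $\tau$ of $J$ has a branch with $B^{\kappa+2-t}$ nodes of hospital $\tau(t)$ for $t=1,\dots,\kappa$. For (b), each block also has a *home branch* with $B$ nodes of $a$.

In expectation, $o(N)$ blocks touch a random edge. In each other block, a path uses at most one branch, and it uses the whole branch unless it ends there.

For each prefix $\sigma$ of an ordering we define an instance $I_\sigma$. The instance $I_\emptyset$ is the full graph. The instance $I_{\sigma i}$ arises from $I_\sigma$ when $i$ hides its nodes on the branches that extend $\sigma$ but not $\sigma i$. Thus, among the ordering branches, exactly those extending $\sigma$ are intact in $I_\sigma$. Let $x(\sigma)N$ be the expected number of them that the mechanism fully traverses.

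Let $|\sigma|=t<\kappa-1$. For one of the $\kappa-t$ remaining hospitals $i$, at most $x(\sigma)N/(\kappa-t)$ of these traversals extend $\sigma i$. Its expected utility in $I_\sigma$ is at most
$$NB^{\kappa+1-t}\Big(\frac{x(\sigma)}{\kappa-t}+\frac2B+o(1)\Big).$$
By hiding nodes to produce $I_{\sigma i}$, it gets at least $NB^{\kappa+1-t}x(\sigma i)$. Hence
$$x(\sigma i)\le(1+\epsilon)\Big(\frac{x(\sigma)}{\kappa-t}+\frac2B\Big)+o(1).$$
After $\kappa-1$ steps we reach a prefix $\sigma$ with
$$x(\sigma)\le(1+\epsilon)^{\kappa-1}\,x(\emptyset)/\kappa!+O(1/B)+o(1).$$
In $I_\sigma$, the optimum can traverse an intact ordering branch in every block. The mechanism gets at most an $x(\sigma)+O(1/B)+o(1)$ fraction of this. Since $x(\emptyset)\le1+o(1)$, part (a) follows.

For (b), hospital $a$ can get at least $NB$ in $I_\emptyset$ by diverting at $\alpha$. Its truthful utility is at most $N((1-x(\emptyset))B+1+o(1))$. Therefore $x(\emptyset)\le\epsilon+1/B+o(1)$. ∎

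The last paragraph, with $\epsilon=0$, also shows that individual rationality alone rules out every constant fraction of $\mathit{Opt}$.

### 3.2 Diversions on Worst-Case Graphs

**Theorem 2.** *There are arbitrarily large graphs with two hospitals and $\mathit{Opt}\ge n/3$ on which every $(1/4,\Delta)$-matching-time IC mechanism has expected welfare at most $24\Delta+4$.*

*Proof.* Take a path $\alpha=v_0,v_1,\dots,v_r$ whose owners alternate. Attach to each $v_t$ an internal path with $2^t$ new nodes.

Suppose that $v_t$ is the last of these nodes on the returned path. If $t=0$, the welfare is at most 1. Otherwise, the welfare is at most $t+2^t\le3\cdot2^{t-1}$, and the owner of $v_{t-1}$ gains $2^{t-1}$ by diverting there. So if the expected welfare is $W$, the two hospitals' expected gains sum to at least $(W-1)/3$. This sum is at most $W/4+2\Delta$. ∎

## 4 A Simple, Approximately Incentive-Compatible Mechanism

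We begin with a mechanism that matches Theorem 1(a) up to the constant in the exponent.

Let $\gamma=1+\epsilon/8$, $b=\lceil c_0(k/\epsilon)^2\rceil$ and $\beta=\epsilon/(8kb)$, where $c_0$ is a large absolute constant. The *level* of $x>0$ is $\lfloor\log_\gamma x\rfloor$.

**Mechanism 1.**

1. Let $X$ be the set of utility vectors of paths in the reported graph, and let $M_j=\max_{u\in X}u_j$.
2. Call $u_j$ *visible* if it is positive and its level is one of the $b$ consecutive levels ending with that of $M_j$. The *signature* of $u$ lists the levels of its visible coordinates and has a star in all other positions.
3. For each signature that occurs, fix one representative path. Return it with probability $\beta^t/2$, where $t$ is the number of visible coordinates. With the remaining probability, return the trivial path.

The probabilities sum to at most $(1+b\beta)^k/2\le1$.

**Theorem 3.** *For $k\ge2$ and $\epsilon\in(0,1]$, Mechanism 1 is $(\epsilon,0)$-IC on every graph, and its expected welfare is at least $(\epsilon/k)^{O(k)}\mathit{Opt}$.*

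*Proof.* Let $f(X)$ be the expected utility vector. The signature of a point maximizing $u_i$ shows that $f_i(X)\ge\beta^kM_i/(2\gamma)$. This gives the welfare bound.

Hiding replaces $X$ by some $X'\subseteq X$. For a point of $X'$, every coordinate visible in $X$ is also visible in $X'$. Map each signature of $X'$ to the signature $\sigma$ that its representative $u$ has in $X$. Every preimage of $\sigma$ arises by replacing some stars with one of $b$ levels. The preimages thus have total probability at most $(1+b\beta)^k\le e^{\epsilon/8}$ times that of $\sigma$.

If $\sigma_i$ is a level, then $u_i$ is at most $\gamma$ times the corresponding utility of the representative of $\sigma$. Otherwise, $u_i\le\gamma^{1-b}M_i$. Hence
$$f_i(X')\le\gamma e^{\epsilon/8}f_i(X)+\gamma^{1-b}M_i.$$
Here $\gamma e^{\epsilon/8}\le1+\epsilon/2$. For large $c_0$ we have $\gamma^{1-b}\le\epsilon\beta^k/(4\gamma)$, so the last term is at most $\epsilon f_i(X)/2$. ∎

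This guarantee vanishes as $\epsilon\to0$. When one hospital's best utility drops, new signatures become visible, and their representatives also benefit other hospitals. The next section cancels these side effects exactly.

## 5 Exact Incentive Compatibility

### 5.1 Main Result

**Theorem 4.** *For every number $k$ of hospitals, there is a randomized mechanism that is exactly incentive compatible in expectation on every graph, for all reports of the other hospitals. Under truthful reports, each hospital expects at least a $1/C_k$ fraction of its utility from its favorite chain, where $C_k\le\exp(k^{O(k)})$. In particular, the expected welfare is at least $\mathit{Opt}/C_k$.*

We derive this from the following selection theorem.

**Theorem 5.** *For every $k$, there are $C_k\le\exp(k^{O(k)})$ and a map $f$ that assigns to each compact convex set $K\subseteq\mathbb R_+^k$ containing $0$ a point $f(K)\in K$, such that*

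- *$f(K')\le f(K)$ whenever $K'\subseteq K$, and*
- *$f(K)\ge u/C_k$ for all $u\in K$.*

**Mechanism 2.** Let $K$ be the convex hull of the utility vectors of paths in the reported graph. Return a random path with expected utility vector $f(K)$.

Hiding nodes shrinks $K$, so Theorem 4 follows. In fact, no hospital gains when any set of hospitals hides nodes.

For $k=2$, one can take $f(K)=(M_1,M_2)/2$, where $M_i=\max_{u\in K} u_i$. Indeed, the segment between the two maximizers meets the Kalai–Smorodinsky ray [12], from $0$ to $(M_1,M_2)$, at or beyond this point. By Theorem 1, the ratio 2 is optimal.

To prove Theorem 5, we introduce a measure of non-monotonicity, treat sets that live at a single scale, and then run the induction.

### 5.2 Families and Deficits

Fix a finite poset of *states* with a least element $\bot$. All functions on states are required to vanish at $\bot$. "Monotone" means nondecreasing in every coordinate, so monotone functions are nonnegative.

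A *family* $K$ assigns to each state $P$ a compact convex set $K(P)\subseteq\mathbb R^k$ containing $0$. We require $K(\bot)=\{0\}$, and $K(P')\subseteq K(P)$ whenever $P'\le P$. These sets may have negative coordinates. Write
$$m_i(K)=\max_{u\in K}|u_i|,\qquad \nu_i(K)=\max_{u\in K}(-u_i),\qquad K^\pm=K-K.$$
Sums of sets are Minkowski sums, and statements that omit the state hold at every state. Note that $m(K^\pm)\le2m(K)$ and $(K^\pm)^\pm=2K^\pm$.

The *deficit* of a real function $g$ is the most it can rise along a descending chain of states:
$$D[g](P)=\max_{P=P_0>P_1>\dots>P_r=\bot}\ \sum_{t<r}\big(g(P_{t+1})-g(P_t)\big)^+.$$
For vector functions, we apply $D$ coordinatewise. The following properties are immediate.

- $D$ is subadditive, positively homogeneous and continuous.
- $D[g]$ and $g+D[g]$ are monotone.
- If $\psi$ is monotone, then $D[\psi]=0$ and $D[-\psi]=\psi$. Conversely, $D[g]=0$ implies that $g$ is monotone.

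A deficit can be divided among several functions that will repair it.

**Lemma 6.** *Suppose that $D[g]\le w_0+\dots+w_r$, where each $w_l$ is monotone. Then there are monotone functions $\psi_l\le(r+1)w_l$ such that, for all functions $x_0,\dots,x_r$,*
$$D\Big[g+\sum_lx_l\Big]\le\sum_lD[x_l-\psi_l].$$

*Proof.* Work in one coordinate. Let $\psi=D[g]$ and $\psi_l=\min\{\psi,(r+1)w_l\}$. For $P'<P$, some $l$ has $\psi_l(P)=\psi(P)$, and then $\psi_l(P)-\psi_l(P')\ge\psi(P)-\psi(P')$. Hence $\sum_l\psi_l-\psi$ is monotone. Now apply subadditivity to
$$g+\sum_lx_l=(g+\psi)+\Big(\sum_l\psi_l-\psi\Big)+\sum_l(x_l-\psi_l).\qquad∎$$

### 5.3 A Single Scale

The proof of the next lemma is in Appendix A.

**Lemma 7.** *One can select a point $y(Y)$ from every nonempty compact convex set $Y\subseteq\mathbb R^k$ so that*

*(i) $y(Y)\in6^{-k}u+(1-6^{-k})Y$ for every $u\in Y$, and*

*(ii) $\sum_t\|y(Y_t)-y(Y_{t+1})\|_\infty\le(48k)^k\operatorname{diam}_\infty(Y_0)$ whenever $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_r$.*

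For a vector $z$ with entries in $\{\pm2^t:t\in\mathbb Z\}$, define the *box* $Q_z=\{u:1\le u_j/z_j\le2\text{ for all }j\}$. Let $K_z=\operatorname{conv}(\{0\}\cup(K\cap Q_z))$, and put $c=2\cdot6^k\exp((48k)^k)$.

**Lemma 8.** *For every family $K$ and every box $Q_z$, there is a function $F_z$ with $F_z+K_z^\pm\subseteq cK_z$ such that each $F_{z,i}/z_i$ is monotone. This ratio lies in $[1,c]$ if $K$ meets $Q_z$, and is $0$ otherwise.*

*Proof.* Rescale and reflect the coordinates so that $z=(1,\dots,1)$. Let $Y=K\cap Q_z$, and set $F_z=0$ where $Y$ is empty. Elsewhere, let $v(P)\le(48k)^k$ be the largest total movement of $y(Y)$ along a descending chain from $P$ on which $Y$ stays nonempty. Set $F_z=6^ke^{v}y(Y)$.

For $P'<P$ with $Y(P')$ nonempty, a coordinate of $y$ rises by at most $v(P)-v(P')$ from $P$ to $P'$. Since this coordinate is at least 1, it rises by a factor of at most $e^{v(P)-v(P')}$. So $F_z$ is monotone.

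By Lemma 7(i), $F_z-u\in6^ke^vK_z$ for every $u\in Y$. The same holds for $u=0$, and hence for all $u\in K_z$ by convexity. Adding $K_z$ gives the inclusion. ∎

### 5.4 The Induction

The following lemma says that a selection deep inside $K$ can absorb any deficit of the size of $K$. Its own remaining deficit is bounded by the negative part of $K$.

**Lemma 9.** *For each $k\ge0$, there is $C_k\in[1,\exp(k^{O(k)})]$ with the following property. Let $K$ be a family in $\mathbb R^k$, let $\lambda>0$, and let $\psi\le\lambda m(K)$ be monotone. Then some function $x$ satisfies*
$$x+\lambda K^\pm\subseteq\lambda C_kK\qquad\text{and}\qquad D[x-\psi]\le\lambda C_k\,\nu(K).$$

*Proof.* By scaling $K$, assume $\lambda=1$. The case $k=0$ is trivial. Let $k\ge1$, and write $C=C_{k-1}$, $m=m(K)$, $\nu=\nu(K)$ and $L=K^\pm$.

Let $\theta=2^{-b}$, for a positive integer $b$ to be chosen later. Let $\mu_j$ be the largest integer power of 2 that is at most $m_j$, with $\mu_j=0$ if $m_j=0$. With $H_j=\{u:u_j=0\}$, define the families
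$$S=\operatorname{conv}\{u\in K:|u_j|\le\theta\mu_j\text{ for some }j\},$$
$$A_j=(K+2S^\pm)\cap H_j,\qquad B_j=(K+\theta L)\cap H_j.$$
The induction hypothesis applies to $A_j$ and $B_j$, since they lie in $H_j\cong\mathbb R^{k-1}$. Call a state *tight* if $m_j(S)<\mu_j$ for all $j$. We need three facts.

**(F1)** $S\subseteq\sum_jB_j+\theta L$.

Let $u\in K$ have $|u_j|\le\theta\mu_j$. If $m_j=0$, then $u\in B_j$. Otherwise, take $v\in K$ with $|v_j|=m_j$, and put $t=u_j/v_j$. Then $\pm tv\in\theta L$ and $u-tv\in B_j$. Taking convex hulls proves (F1).

**(F2)** At a state that is not tight, $K\subseteq A_j+2S^\pm$ for some $j$.

Choose $j$ with $m_j(S)\ge\mu_j$. If $m_j=0$, then $K\subseteq A_j$. Otherwise, take $v\in S$ with $|v_j|\ge\mu_j>m_j/2$. For $u\in K$ and $t=u_j/v_j$, we have $\pm tv\in2S^\pm$ and $u-tv\in A_j$.

**(F3)** If $P$ is tight, $P'\le P$, and $\mu_i(P')=\mu_i(P)$ for some $i$, then $\mu(P')\ge\theta\mu(P)$.

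Some $u\in K(P')$ has $|u_i|\ge\mu_i(P)$. By tightness, $u\notin S(P)$. So $|u_j|>\theta\mu_j(P)$ for every $j$, and these lower bounds are powers of 2.

**Step 1: points with no negligible coordinate.** For each box, define
$$G_z=\Big(1+\sum_i\min\{2,\psi_i/|z_i|\}\Big)F_z.$$
Put $c'=(2k+1)c$. Then $G_z+K_z^\pm\subseteq c'K$, and each $G_{z,i}/z_i$ is monotone with values in $[0,c']$. Moreover, if $K(P)$ meets $Q_z$, $z_i>0$ and $\psi_i(P)\le2z_i$, then
$$G_{z,i}(P)-G_{z,i}(P')\ge\psi_i(P)-\psi_i(P')\qquad\text{for all }P'<P.\tag{1}$$

Call $z$ *active* at a state if the state is tight, $K$ meets $Q_z$, and $|z_j|\ge\theta\mu_j$ for all $j$. An active box has $|z_j|\le\mu_j$, so at most $(2b+2)^k$ boxes are possible for a given $\mu$. At a tight state, every point of $K\setminus S$ lies in a box, and every box containing it is active. Let
$$T=\sum_{z\text{ active}}G_z,\qquad w=\nu+4m(S)+\sum_jm(A_j),$$
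$$\beta_1=2+2c'(b+1)(kb+1)(2b+2)^k.$$
We claim that
$$T+L\subseteq\beta_1K+\sum_jA_j^\pm+4S^\pm\qquad\text{and}\qquad D[T-\psi]\le\beta_1w.\tag{2}$$

At a tight state, $K\subseteq S+\sum_{z\text{ active}}K_z$, so $T+L\subseteq\beta_1K+S^\pm$. At other states, $T=0$ and (F2) gives $L\subseteq A_j^\pm+4S^\pm$ for some $j$. This proves the inclusion.

For the deficit, note that (F2) gives $m\le w$ at states that are not tight. Together with $w\ge\nu$ and $w\ge m(S)$, this yields:

> $(*)$ If $u\in K$ and $|u_i|>w_i$, then $u_i>0$, the point $u$ lies in a box, and every box containing $u$ is active.

Fix a coordinate $i$ and a chain $P_0>\dots>P_r=\bot$, and put $\bar w=w_i(P_0)$. Call a box *high* if $|z_i|>\bar w$, and *low* otherwise. Split $T_i=T^{\rm high}+T^{\rm low}$ accordingly.

*High boxes.* By $(*)$, a high box that meets $K(P_t)$ is active there and has $z_i>0$. So, on the whole chain, $T^{\rm high}$ is the sum of $G_{z,i}$ over all boxes with $z_i>\bar w$. None of these terms rises along the chain.

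Suppose that $\psi_i(P_t)>2\bar w$. By $(*)$, a point maximizing $|u_i|$ in $K(P_t)$ lies in a box with $2z_i\ge m_i(P_t)\ge\psi_i(P_t)$. This box is high. By (1), $T^{\rm high}-\psi_i$ does not rise from $P_t$ to $P_{t+1}$. Over all other steps, $\psi_i$ falls by at most $2\bar w$ in total. Hence $T^{\rm high}-\psi_i$ rises by at most $2\bar w$ in total.

*Low boxes.* Write $T^{\rm low}$ as a sum over pairs $(z,\bar\mu)$. The term for a pair equals $G_{z,i}$ at states where $z$ is active and $\mu=\bar\mu$, and equals zero elsewhere.

These states form an interval of the chain. Indeed, the states with $\mu=\bar\mu$ form an interval, within which tightness persists downward and meeting $Q_z$ persists upward. Since $|G_{z,i}|$ is monotone, the term rises by at most $c'|z_i|$ in total, whatever the sign of $z_i$.

Now count the pairs that occur on the chain with a given value of $|z_i|$.

- There are at most $b+1$ choices of $\bar\mu_i$.
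- For each, at most $kb+1$ vectors $\bar\mu$ occur at tight states. This follows from (F3), applied to the first such state, because $\mu$ only falls along the chain.
- For each vector, there are at most $(2b+2)^k$ boxes.

The possible values of $|z_i|$ are powers of 2 that are at most $\bar w$, so they sum to at most $2\bar w$. Thus $T^{\rm low}$ rises by at most $(\beta_1-2)\bar w$ in total. This proves (2).

**Step 2: the families $A_j$.** Apply Lemma 6 to the deficit in (2), with the $k+1$ terms $\beta_1(\nu+4m(S))$ and $\beta_1m(A_j)$. With $\lambda_1=(k+1)\beta_1$, we get monotone functions
$$\phi_0\le\lambda_1(\nu+4m(S)),\qquad \phi_j\le\lambda_1m(A_j).$$
By induction, there are functions $x_j$ with values in $H_j$ such that
$$x_j+\lambda_1A_j^\pm\subseteq\lambda_1CA_j\subseteq\lambda_1C(K+2S^\pm),$$
$$D[x_j-\phi_j]\le\lambda_1C\,\nu(A_j)\le\lambda_1C(\nu+4m(S)).$$
Take $x_0=0$, let $T'=T+\sum_jx_j$, and put $\beta_2=4(k+1)^2C\beta_1$. Then
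$$T'+L\subseteq\beta_2(K+S^\pm)\qquad\text{and}\qquad D[T'-\psi]\le\beta_2(\nu+m(S)).\tag{3}$$

**Step 3: the families $B_j$.** By (F1),
$$S^\pm\subseteq\sum_jB_j^\pm+2\theta L,\qquad m(S)\le\sum_jm(B_j)+2\theta m.$$
Apply Lemma 6 to the deficit in (3), with the terms $\beta_2(\nu+2\theta m)$ and $\beta_2m(B_j)$. With $\lambda_2=(k+1)\beta_2$, we get monotone functions $\phi'_0\le\lambda_2(\nu+2\theta m)$ and $\phi'_j\le\lambda_2m(B_j)$. By induction, there are functions $x'_j$ with
$$x'_j+\lambda_2B_j^\pm\subseteq\lambda_2C(K+\theta L),\qquad D[x'_j-\phi'_j]\le\lambda_2C(\nu+2\theta m).$$
Let $T''=T'+\sum_jx'_j$, and put $\beta_3=4(k+1)^2C\beta_2$. Then
$$T''+L\subseteq\beta_3(K+\theta L)\qquad\text{and}\qquad D[T''-\psi]\le\beta_3(\nu+\theta m).$$

The number $\beta_3$ is polynomial in $b$, while $\theta=2^{-b}$. Choose $b$ so that $\beta_3\theta\le1/4$. Comparing support functions lets us cancel $L/4$ from both sides of the inclusion. We obtain
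$$T''+\tfrac12L\subseteq\beta_3K\qquad\text{and}\qquad D[T''-\psi]\le\beta_3\nu+m/4.\tag{4}$$

**Step 4: removing the remaining deficit.** Start with $\psi^0=\psi$. Given a monotone $\psi^t\le m$, let $T^t$ satisfy (4) for $\psi^t$. Lemma 6, with two terms, gives a monotone $\psi^{t+1}\le m$ such that, for every function $y$,
$$D[T^t-\psi^t+y]\le2\beta_3\nu+D[y-\psi^{t+1}/2].$$
Iterating this inequality yields
$$D\Big[\sum_{t<r}2^{-t}T^t-\psi\Big]\le4\beta_3\nu+2^{-r}m.$$
The series $x=\sum_t2^{-t}T^t$ converges, since each $T^t$ lies in $\beta_3K$. Its limit satisfies $D[x-\psi]\le4\beta_3\nu$. Summing the inclusions in (4) gives $x+L\subseteq2\beta_3K$. So we may take $C_k=4\beta_3\le2^b$.

Finally, $\beta_3\le cC^2(2kb)^{O(k)}$, so $b=O(\log c+\log C+k^2)$ suffices. Since $\log c\le k^{O(k)}$, induction gives $\log C_k\le k^{O(k)}$. ∎

*Proof of Theorem 5.* Take finitely many sets as in the theorem, together with $\{0\}$, and order them by inclusion. They form a family with $\nu=0$. Lemma 9, with $\psi=0$ and $\lambda=1$, gives a monotone $x$ with $x+K^\pm\subseteq C_kK$. Hence $x\in C_kK$, and $x-u\in C_kK\subseteq\mathbb R_+^k$ for all $u\in K$. So $f=x/C_k$ works for these sets.

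The requirements on $f$ are closed conditions on the compact product of all the sets $K$. Every finite collection of them can be met, so by Tychonoff's theorem all can be met at once. ∎

### 5.5 Individual Rationality

Section 3.1 shows that an individually rational mechanism cannot compete with $\mathit{Opt}$. It can compete with the strongest benchmark that remains available.

**Corollary 10.** *On all graphs, some mechanism is exactly IC, is individually rational in expectation, and obtains at least a $1/(2C_k^2)$ fraction of the welfare of every individually rational lottery.*

*Proof.* Let $\Lambda$ be the utility of $a$'s best reported internal path from $\alpha$, and let $e_a$ be the $a$-th unit vector. The set $K'=\{u-\Lambda e_a:u\in K,\ u_a=\Lambda\}$ is compact, convex and nonnegative, and it contains $0$. Let $x=\Lambda e_a+f(K')$. Let $x'=f(K)$ if $f_a(K)\ge\Lambda$, and $x'=\Lambda e_a$ otherwise. Return a lottery with mean $(x+x')/2\in K$.

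Hospital $a$ receives $(\Lambda+\max\{\Lambda,f_a(K)\})/2$. This is at least $\Lambda$ and is monotone in its report. Any other hospital, by hiding nodes, leaves $\Lambda$ unchanged and shrinks $K$ and $K'$, so it cannot gain.

Now let $u\in K$ have $u_a\ge\Lambda$. If $u_a\ge C_k\Lambda$, then $x'=f(K)\ge u/C_k$. Otherwise, $(\Lambda/u_a)u-\Lambda e_a\in K'$, which gives $x\ge u/C_k^2$. ∎

## 6 Matching-Time Incentive Compatibility

By Theorem 2, lotteries alone cannot deter diversions. With random edges, we can usually give every hospital something comparable to its best diversion. It then has little to gain in the rare event that Mechanism 2 is run.

Let $s$ be an integer parameter and $r=1+\lceil2/\epsilon\rceil$. Call a hospital *heavy* if it has an internal path with $8rs$ nodes. Let $g_j(t)$ be the largest number of nodes covered by at most $t$ disjoint internal paths of hospital $j$. The mechanism evaluates both notions on the reported graph.

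**Mechanism 3.** With probability $\epsilon/5$, run Mechanism 2. Otherwise, return the following *reward path*.

1. If no hospital is heavy, take the trivial path.
2. If only $j$ is heavy, maximize $u_j$ among paths with at most $s$ nodes outside $V_j$.
3. If several hospitals are heavy, take a path that gives each heavy $j$ utility at least $g_j(r-1)-5rs$ and that, after its first $s$ nodes, has at most $r$ segments of each hospital. If there is none, take the trivial path.

**Theorem 11.** *Fix $k$ and $\epsilon\in(0,1]$. Suppose that $pn^2\to\infty$, and let $s\in\Theta(n(pn^2)^{-1/5})$, so that $s\in o(n)$. On every graph, Mechanism 3 has expected welfare at least $\epsilon\,\mathit{Opt}/(5C_k)$. With high probability over the random edges, it is $(\epsilon,O(s/\epsilon^2))$-matching-time IC.*

Let $\ell_i$ be the largest $t$ such that some path from $\alpha$ in $G$ ends with $t$ consecutive nodes of hospital $i$. A diversion gains at most $\ell_i$. Let $U_i$ be the utility of $i$ from the reward path under truthful reports. Appendix B proves the following lemma.

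**Lemma 12.** *Under the assumptions of Theorem 11, with high probability, every hospital $i$ satisfies:*

*(a) by hiding and diverting, it gets at most $(1+\epsilon/2)U_i+O(r^2s)$ from the reward path;*

*(b) $\ell_i\le2U_i+O(rs)$.*

*Proof of Theorem 11.* The welfare bound follows from Theorem 4. Let $\delta=\epsilon/5$, and let $f_i$ be $i$'s truthful expected utility in Mechanism 2. By Theorem 4 and Lemma 12, a manipulation yields at most
$$\delta(f_i+2U_i)+(1-\delta)(1+\epsilon/2)U_i+O(r^2s).$$
Since $2\delta\le(1-\delta)\epsilon/2$, this is at most $(1+\epsilon)\big(\delta f_i+(1-\delta)U_i\big)+O(r^2s)$. ∎

The same proof works with Mechanism 1 in place of Mechanism 2. It then gives an $(\epsilon/k)^{O(k)}$ fraction of $\mathit{Opt}$.

For $\epsilon\le1/4$, the assumption $pn^2\to\infty$ is necessary. If $pn^2$ stays bounded, no random edge appears with constant probability, and Theorem 2 applies. Unlike the purely multiplicative guarantee of [5], ours has an additive term, so it says little about hospitals whose utility is of order $s$ or less.

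## 7 Alternative Modeling Assumptions

Theorems 3 and 4 use only three properties: the mechanism knows the nonnegative utilities of the finitely many available outcomes, doing nothing is always possible, and manipulation only removes outcomes. They therefore also cover several altruists, cycles of any length, caps on lengths, publicly known transplant weights, and hidden edges. They do not cover hospitals that privately match withheld pairs in cycles, as in [1].

Lotteries are essential on worst-case graphs. Let two disjoint paths leave $\alpha$. Each begins with one node of one hospital and continues with $t$ nodes of the other. A deterministic mechanism gives some hospital at most one transplant. This hospital can hide its first node on the rival path, leaving only the path that favors it. Exact IC then limits the welfare on the smaller graph to 2, while the optimum is $t+1$.

## 8 Discussion

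For a fixed number of hospitals, incentives to hide pairs cost only a constant factor, however large the pool and however often the best chain changes hospitals. The number of hospitals is the real obstacle: the loss is at least $k!$, and sparse random edges do not reduce it.

These are possibility results and not proposals for practice. The constants are large, the lotteries often return short chains, and the mechanisms solve NP-hard path problems. The main question we leave open is the growth of the best constant under exact incentive compatibility. It lies between $k!$ and $\exp(k^{O(k)})$, and Theorem 3 suggests that it may be close to the lower end.

## References

[1] I. Ashlagi, F. Fischer, I. A. Kash, and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91, 2015.

[2] I. Ashlagi and A. E. Roth. New challenges in multihospital kidney exchange. *American Economic Review* 102(3), 2012.

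[3] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. *SODA*, 2018.

[4] A. Blum, I. Caragiannis, N. Haghtalab, A. D. Procaccia, E. B. Procaccia, and R. Vaish. Opting into optimal matchings. *SODA*, 2017.

[5] A. Blum and P. Gölz. Incentive-compatible kidney exchange in a slightly semi-random model. *EC*, 2021.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[7] J. Cembrano, M. Klimm, M. Knaack, and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

[8] R. Colley, D. Manlove, D. Paulusma, and M. Zhang. Complexity and manipulation of international kidney exchange programmes with country-specific parameters. *EC*, 2025.

[9] S. Dughmi and A. Ghosh. Truthful assignment without money. *EC*, 2010.

[10] Y. Emek and M.-E. Shpiro. Barter exchange with bounded trading cycles. arXiv:2410.06683, 2024.

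[11] E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica* 45, 1977.

[12] E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica* 43, 1975.

## Appendix A. Proof of Lemma 7

We induct on $k$, with movement constant $v_k$ in (ii) and $v_0=0$. If $Y$ is a single point, select it.

Otherwise, say that a triple $(h,i,t)$ *fits* $Y$ if $h$ is an integer power of 2, $t\in h\mathbb Z$, and the projection of $Y$ to coordinate $i$ contains $[t-h,t+h]$. Choose a fitting triple with the largest $h$, breaking ties lexicographically. An interval of length $6h$ would admit a triple for $2h$. Hence $\operatorname{diam}_\infty(Y)<6h$, and at most $4k$ triples with this $h$ fit. Let $y(Y)$ be the point selected inductively from the slice $Y\cap\{u_i=t\}$.

For (i), let $u\in Y$, and assume by symmetry that $u_i\ge t$. Take $v\in Y$ with $v_i=t-h$. The segment from $u$ to $v$ meets the slice at a point that puts weight at least $1/6$ on $u$. By induction, $y(Y)$ is a convex combination of points of $Y$ that puts weight $6^{-(k-1)}$ on this point. This proves (i).

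For (ii), note that the set of fitting triples shrinks along the sequence. Each triple is therefore used during a single interval, and at most $4k$ triples are used for each $h$. During such an interval, the slices are nested, so the selected point moves at most $6hv_{k-1}$. The step that ends the interval adds at most $6h$. The values of $h$ are powers of 2 that are at most $\operatorname{diam}_\infty(Y_0)/2$, so they sum to at most $\operatorname{diam}_\infty(Y_0)$. We may thus take $v_k=24k(v_{k-1}+1)\le(48k)^k$. ∎

## Appendix B. Proof of Lemma 12

In this appendix, heaviness and $g_j$ refer to the true graph unless stated otherwise. Neither depends on the random edges.

**Reserving random edges.** We use the standard method of exposing edges in two rounds. Let $x=pn^2$ and $q=x^{9/20}/n^2$. For large $n$, we have $q\le\min\{p,1/2\}$. Write $G=G_0\cup E_q$, where $E_q$ contains each edge between hospitals with probability $q$, and $G_0$ is an independent semi-random graph with edge probability $p_0$ given by $(1-p_0)(1-q)=1-p$. Note that $qs^2\to\infty$.

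If $p<1$, the Kullback–Leibler divergence of the law of $G_0$ from that of $G$ is at most
$$n^2\,\frac{(p-p_0)^2}{p(1-p)}\le\frac{4n^2q^2}{p}=4x^{-1/10}.$$
If $p=1$, the laws agree. By Pinsker's inequality, their total variation distance is at most $2x^{-1/20}$. Since $G_0\subseteq G$, any property preserved under adding edges holds in $G$ but fails in $G_0$ with probability at most $2x^{-1/20}$.

Apply this to the property that at least $s$ nodes are reachable from $\alpha$, and to the properties $\ell_i\ge t$ for all $i$ and all $t\in\{s,2s,4s,\dots\}$ with $t\le n$. These are $O(k\log x)$ properties. With high probability, $G_0$ and $G$ agree on all of them. Below, all choices are made from $G_0$ before $E_q$ is exposed.

**An upper bound on manipulations.** Suppose that the reported set of heavy hospitals is not exactly $\{i\}$. On the possibly diverted reward path, all but at most $s$ of $i$'s nodes then lie on at most $r$ disjoint internal paths. So $i$ receives at most
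$$s+g_i(r)\le s+\frac r{r-1}\,g_i(r-1)\le s+(1+\epsilon/2)\,g_i(r-1).\tag{5}$$

**Case 1: $i$ is not heavy.** It cannot appear heavy, so (5) bounds its utility by $s+8r^2s$. Also, $\ell_i<8rs$.

**Case 2: only $i$ is heavy.** Whatever $i$ reports, the possibly diverted reward path has at most $s$ nodes outside $V_i$. It therefore gives $i$ at most $U_i$, which proves (a).

For (b), assume $\ell_i\ge s$. With high probability, $G_0$ has a path from $\alpha$ that ends with $t\ge\max\{s,\ell_i/2\}$ nodes of $i$, where $t$ is the largest threshold that $G_0$ attains. If this path has at most $s$ nodes outside $V_i$, then $U_i\ge t-1$.

Otherwise, with probability at least $1-e^{-qs^2}$, the set $E_q$ has an edge from one of the path's first $s$ nodes outside $V_i$ to one of the first $s$ of its final $t$ nodes. This shortcut shows that $U_i\ge t-s$. In both situations, $\ell_i\le2U_i+2s$.

**Case 3: $i$ and another hospital are heavy.** The bound (5) applies to every report of $i$, and $\ell_i\le g_i(r-1)$. If fewer than $s$ nodes are reachable from $\alpha$ in $G$, both claims are trivial. Otherwise, it suffices to show that the path sought in step 3 exists with high probability, since then $U_i\ge g_i(r-1)-5rs$. We adapt the graph search and stitching of [5].

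For each heavy $j$, fix at most $r-1$ disjoint internal paths covering $g_j(r-1)$ nodes. Grow a set $X$ from $\{\alpha\}$ along edges of $G_0$, one node at a time, until $|X|=s$. Whenever the latest node has a successor on a fixed path and this successor is outside $X$, add the successor next.

At the end, at most one node of $X$ has a successor outside $X$. Deleting $X$ from the fixed paths therefore leaves at most $r$ pieces for each heavy hospital. Discard the pieces with fewer than $2s$ nodes. Each heavy $j$ retains at least $g_j(r-1)-3rs\ge5rs$ nodes. By repeatedly halving its longest piece, we give it exactly $r$ pieces, each with at least $2s$ nodes.

Order the pieces by cycling through the heavy hospitals, starting with one that owns at most half of $X$. We look for the following edges in $E_q$:

- an edge from a node of $X$ outside that hospital to one of the first $s$ nodes of the first piece;
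- for each piece but the last, an edge from one of its last $s$ nodes to one of the first $s$ nodes of the next piece.

All of them exist with probability at least $1-kr\,e^{-qs^2/2}$. Together with a path inside $X$, they form a simple path from $\alpha$. After its first $s$ nodes, this path has at most $r$ segments of each hospital. Stitching loses at most $2s$ nodes per piece, so each heavy $j$ receives at least $g_j(r-1)-5rs$. ∎
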